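\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[scale=0.75]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lam}{\boldsymbol{\lambda}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\offdiag}{offdiag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Column Collapse in Simplex-Constrained Joint Diagonalization]
{Column Collapse and the Local Minimizers of Simplex-Constrained Joint Diagonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{semi-nonnegative independent component analysis, joint diagonalization, probability simplex, spurious local minimizer, partial permutation}
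\subjclass[2020]{90C26, 15A23, 94A12}

\begin{abstract}
Cai, Ding, Li and Huang recently normalized the indirect-fit model of semi-nonnegative independent component analysis by placing each column in a probability simplex, and proved that their block coordinate descent method converges. We ask whether the minimizers of this model recover the sources, and show that the normalization can instead make columns merge. For noiseless $n\times n$ data with orthogonal profiles, spurious local minimizers exist if and only if $n\ge4$. When the profiles also have comparable norms and $n$ is large, we find all local minimizers. They correspond bijectively to the partial permutation matrices whose corank is not $1$ or $2$, and only a fraction $e^{-(2+o(1))\sqrt n}$ of them are correct. For arbitrary linearly independent profiles, we establish a barrier that no column-wise descent method can cross. It yields failure from random initial points, and spurious minimizers for the exact cumulants of a random nonnegative mixture. Finally, under Gaussian perturbation of well-conditioned profiles, even the global minimizers break down at a relative noise level of order $1/n$, and this order is sharp.
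\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the minimizers of the problem
\begin{equation}\label{eq:model}
\min_{A\in\Delta_n^n}\ f(A)=\sum_{\ell=1}^{L}\left\|\offdiag\bigl(A^\T (C^{(\ell)})^{-1}A\bigr)\right\|^2,
\end{equation}
where $n\ge2$, $\Delta_n^n$ is the set of $n\times n$ column-stochastic matrices, and the slices $C^{(\ell)}$ are symmetric and nonsingular.

Problem \eqref{eq:model} is the \emph{indirect-fit model} of \emph{semi-nonnegative independent component analysis} (Semi-NNICA) \cite{Wang}, in the form proposed by Cai, Ding, Li and Huang \cite{CDLH}. Without noise, the cumulant slices of a mixture of independent sources satisfy
\begin{equation}\label{eq:data}
C^{(\ell)}=A_*D^{(\ell)}A_*^\T,\qquad \ell=1,\ldots,L,
\end{equation}
where $A_*\in\Delta_n^n$ is the nonsingular \emph{mixing matrix} and each $D^{(\ell)}$ is diagonal. The aim is to find $A_*$ up to the order of its columns. We call $(1/D^{(\ell)}_{ii})_{\ell=1}^L$ the \emph{profile} of source $i$ and write $G$ for the Gram matrix of the $n$ profiles. We assume throughout that $G\succ0$. The global minimizers of \eqref{eq:model} are then exactly the column permutations of $A_*$.

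The simplex constraint was introduced in \cite{CDLH} to enforce nonnegativity and to keep $A$ from shrinking to zero. The same paper proves that a block coordinate descent method, BCD-SubG, converges on \eqref{eq:model}, and that the limit is stationary if the iterates stay away from the boundary. This leaves the question of what the limits are: \emph{does the simplex normalization lead to the true mixing matrix?}

Earlier work bears on this question in three ways. First, Ge, Huang, Jin and Yuan \cite[Sec.~4.1]{GHJY} studied, for orthogonal tensor decomposition, exactly the polynomial $f$ obtained from $A_*=G=I$. They placed the columns on Euclidean spheres and proved that every local minimizer is global. Second, it is known that off-diagonal criteria for nonorthogonal joint diagonalization can produce singular outputs. Remedies include multiplicative updates \cite{Ziehe} and determinant penalties \cite{LiZhang}. For diagonalization by similarity, singular limits are generically excluded \cite{Troedsson}. Third, nonnegativity constraints can create spurious minimizers in otherwise benign low-rank problems \cite{Zhang}. The spurious minimizers classified below are strictly positive, so they are caused by the normalization itself. To our knowledge, no previous work classifies the singular minimizers of such a criterion or bounds the barrier separating them from the true solutions.

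A small example shows the effect. Let $n=L=4$, let $A_*$ be arbitrary, and take $(D^{(\ell)})^{-1}=I+10e_\ell e_\ell^\T$. The slices are positive definite and $G=100I+24\,\one\one^\T$. For every $V$ with zero column sums, formula \eqref{eq:FG} below gives
\[
f\bigl(A_*(\tfrac14\one\one^\T+V)\bigr)=\tfrac{147}{4}+\tfrac12\|V\|^2+37\|V\one\|^2+O(\|V\|^3).
\]
Thus the matrix whose four columns all equal the average of the true columns is a strict local minimizer.

We obtain the following results.
\begin{itemize}
\item For diagonal $G$, spurious local minimizers exist exactly when $n\ge4$. For bounded condition number and large $n$, we classify and count all local minimizers. Each spurious one attracts BCD-SubG at a linear rate.
\item For every $G\succ0$, we prove a barrier of optimal order around the matrices from which many sources are missing. We apply it to the initialization of \cite{CDLH} and to the fourth-order cumulants of a random mixture.
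\item In a Gaussian noise model with well-conditioned $G$, global minimizers recover all sources at relative noise level $\eta=o(1/n)$. In general they recover only $O(1+1/\eta)$ sources, however large $n$ is.
\end{itemize}

Section~\ref{sec:prelim} rewrites the model in source coordinates. Section~\ref{sec:diag} gives the classification, Section~\ref{sec:barrier} the barrier, and Section~\ref{sec:noise} the noise threshold. Section~\ref{sec:conclusion} discusses the scope of the results. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\circ$ for the entrywise product, and $\one$ for the all-ones vector. The smallest eigenvalue of $G$ is $\gamma$, and its condition number is $\kappa$. A local minimizer is \emph{spurious} if it is not global. It is \emph{nondegenerate} if the Hessian is positive definite on the matrices with zero column sums. A \emph{partial permutation matrix} is a square $0$--$1$ matrix with at most one $1$ in each row and column; its corank is its number of zero columns. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$.

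For a matrix $B=(b_{ip})$, the $p$-th column is $b_p$ and the $i$-th row is $\beta_i^\T$. In each row we fix one entry of largest modulus and call it the \emph{peak}. We set
\[
r_i=\|\beta_i\|^2,\qquad \mu_i=\max_p|b_{ip}|,\qquad \sigma_i=r_i-\mu_i^2 .
\]

\subsection{Source coordinates}
Put $B=A_*^{-1}A$, so that $b_{ip}$ is the coefficient of the $i$-th true column in the $p$-th estimated column. The columns of $B$ sum to one, although its entries may be negative. Every $B\in\Delta_n^n$ gives a feasible $A$, and a positive $B$ gives a positive $A$. By \eqref{eq:data},
\begin{equation}\label{eq:FG}
f(A)=F_G(B):=\sum_{p\ne q}(b_p\circ b_q)^\T G\,(b_p\circ b_q),
\qquad \gamma F_I\le F_G\le\kappa\gamma F_I .
\end{equation}
Moreover,
\begin{equation}\label{eq:phi}
F_I(B)=\sum_i\varphi(\beta_i),\qquad
\varphi(\beta_i):=\sum_p b_{ip}^2(r_i-b_{ip}^2)\ge r_i\sigma_i .
\end{equation}
Hence $F_G(B)=0$ if and only if the columns of $B$ have disjoint supports, that is, $B$ is a permutation matrix.

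\subsection{Column-wise descent}
A \emph{column-wise descent sequence} is a sequence $\{A_k\}\subseteq\Delta_n^n$ in which each step changes at most one column and does not increase $f$. BCD-SubG generates such a sequence, as do monotone block Frank--Wolfe and block projected gradient methods.

\begin{lemma}\label{lem:component}
A column-wise descent sequence and its accumulation points lie in the connected component of $\{A\in\Delta_n^n:f(A)\le f(A_0)\}$ that contains $A_0$.
\end{lemma}

\begin{proof}
The function $f$ is a convex quadratic in each column. The segment between consecutive iterates therefore lies in the sublevel set. The components of this set are closed.
\end{proof}

\section{Local minimizers for orthogonal profiles}\label{sec:diag}

In this section $G=\Diag(g_1,\ldots,g_n)$. After scaling $f$, we assume $1\le g_i\le\kappa$, and we write $F=F_G=\sum_i g_i\varphi(\beta_i)$.

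\subsection{Optimality conditions}

\begin{proposition}[Stationary points]\label{prop:stationary}
A feasible $B$ with $F(B)>0$ is stationary if and only if it is positive and there are $\lambda_1,\ldots,\lambda_n>0$ such that
\begin{equation}\label{eq:KKT}
g_i\,b_{ip}(r_i-b_{ip}^2)=\lambda_p\qquad\text{for all } i,p.
\end{equation}
In that case $F(B)=\sum_p\lambda_p$ and $\lambda_p\le\kappa/n$.
\end{proposition}

\begin{proof}
As a function of column $p$, the objective is a constant plus $2\sum_i c_{ip}b_{ip}^2$, where $c_{ip}=g_i\sum_{q\ne p}b_{iq}^2$. Thus \eqref{eq:KKT} implies stationarity.

Conversely, at a stationary point each column minimizes this convex function over its feasible set, which contains the simplex. Since $F(B)>0$, some column $p$ has a positive minimum. This forces $c_{ip}>0$ for all $i$. The unique minimizer over the hyperplane $\sum_i b_{ip}=1$ is then $b_{ip}=\lambda_p/c_{ip}$ for some $\lambda_p>0$. It is feasible, so it equals column $p$. As this column is positive, all $c_{iq}$ are positive, and the same argument applies to every column.

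Finally, $\lambda_p=\sum_i c_{ip}b_{ip}^2$, which gives $F(B)=\sum_p\lambda_p$. Comparison with the column $\one/n$ gives $\lambda_p\le n^{-2}\sum_i c_{ip}\le\kappa/n$.
\end{proof}

In particular, the stationary points in source coordinates do not depend on $A_*$. The Hessian of $\varphi$ at $\beta_i$ is $4H_i$, where
\[
H_i=\Diag\bigl((r_i-3b_{ip}^2)_p\bigr)+2\beta_i\beta_i^\T .
\]
For a matrix $V$ with rows $v_i^\T$, let $Q(V)=\sum_i g_iv_i^\T H_iv_i$. We call a positive stationary point a \emph{second-order point} if $Q(V)\ge0$ whenever $V$ has zero column sums. Every spurious local minimizer is a second-order point. Write $\lam=(\lambda_1,\ldots,\lambda_n)^\T$.

\begin{lemma}[A convex row]\label{lem:convexrow}
At a positive stationary point, if $H_i\not\succeq0$, then $v^\T H_iv<0$ for some $v\perp\lam$. At a second-order point, $H_i\succeq0$ for at least one $i$.
\end{lemma}

\begin{proof}
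By \eqref{eq:KKT}, we have $g_iH_i\beta_i=3\lam$ and $\beta_i^\T H_i\beta_i>0$. Replace a vector $v$ by $v-(v^\T H_i\beta_i/\beta_i^\T H_i\beta_i)\beta_i$. The new vector is orthogonal to $\lam$, and $v^\T H_iv$ has not increased. This proves the first claim. If every row had such a vector $v_i$, these $n$ vectors of $\lam^\perp$ would satisfy a nontrivial relation $\sum_i t_iv_i=0$. The matrix with rows $t_iv_i^\T$ would have zero column sums and $Q<0$.
\end{proof}

We also need one identity. Suppose that three entries of a row are $w+d_1,w+d_2,w+d_3$ with $d_1+d_2+d_3=0$. Let $\rho$ be the sum of squares of the other entries. Since $\sum_q d_q^4=\|d\|^4/2$, the part of $\varphi$ that depends on $d$ is
\begin{equation}\label{eq:three}
\psi(d)=2\rho\|d\|^2-4w\sum_{q}d_q^3+\tfrac12\|d\|^4 .
\end{equation}

\subsection{The threshold dimension}

\begin{theorem}[Onset of collapse]\label{thm:four}
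Let $G$ be diagonal. If $n\le3$, every local minimizer of \eqref{eq:model} is global. If $n\ge4$, there is a nondegenerate local minimizer whose columns are all equal.
\end{theorem}

\begin{proof}
For $n\ge4$, take $\beta_i=w_i\one$ with $w_i$ proportional to $g_i^{-1/3}$ and $\sum_iw_i=1$. Then \eqref{eq:KKT} holds, and $H_i=w_i^2((n-3)I+2\,\one\one^\T)\succ0$.

For $n=2$, a positive row has $\det H_i=-3b_{i1}^2b_{i2}^2<0$. By Lemma~\ref{lem:convexrow}, there is no second-order point.

For $n=3$, writing $t_p=b_{ip}^2$, we have
\[
\det H_i=-3\bigl(t_1(t_2-t_3)^2+t_2(t_1-t_3)^2+t_3(t_1-t_2)^2\bigr).
\]
At a second-order point, Lemma~\ref{lem:convexrow} therefore gives a constant row $i$. Then $\lam$ is parallel to $\one$, and $H_i$ vanishes on $\lam^\perp$. A nonconstant row $j$ would have $v^\T H_jv<0$ for some $v\perp\lam$, and then $Q((e_j-e_i)v^\T)<0$. Hence all rows are constant, say $\beta_j=w_j\one$.

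Now perturb row $j$ by $\tau z_j(2,-1,-1)$, where $z=(1,t,-1-t)$. By \eqref{eq:three}, the objective changes by $-24\tau^3\sum_jg_jw_jz_j^3+O(\tau^4)$. The sum is a polynomial in $t$ with linear coefficient $-3g_3w_3$, so it is nonzero for some $t$. The point is not a local minimizer.
\end{proof}

\subsection{Classification}

The fully collapsed matrix and the true solutions are the two extremes of one family.

\begin{theorem}[Classification of local minimizers]\label{thm:classification}
For every $\kappa\ge1$ there is $n_0$ such that the following holds for all $n\ge n_0$, all $g_1,\ldots,g_n\in[1,\kappa]$ and all nonsingular $A_*\in\Delta_n^n$. Rounding the entries of $B=A_*^{-1}A$ to the nearest integer is a bijection from the local minimizers of \eqref{eq:model} onto the $n\times n$ partial permutation matrices of corank
\[
s\in\{0\}\cup\{3,4,\ldots,n\}.
\]
Corank $0$ gives the global minimizers. The minimizer that rounds to a matrix $P$ of corank $s\ge3$ has the following properties, with constants depending only on $\kappa$:
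\begin{itemize}
\item[(i)] it is positive and nondegenerate;
\item[(ii)] its $s$ columns indexed by the zero columns of $P$ are identical;
\item[(iii)] $\max_{i,p}|b_{ip}-P_{ip}|=O(n^{-1/3})$ and $f(A)\asymp s/(n+s^2)$.
\end{itemize}
\end{theorem}

We prove this in Appendix~\ref{app:classification}. The proof first shows that every row either has a large peak or is almost convex. It then shows that the columns without a large peak coincide, and solves the remaining equations.

In the setting of the theorem, every nonsingular local minimizer is global. The objective value is a poor guide among the others: for $s\ge\sqrt n$ it has order $1/s$, so losing more sources gives a value of smaller order.

\begin{corollary}[Number and attraction of spurious minimizers]\label{cor:count}
In the setting of Theorem~\ref{thm:classification}, the number of local minimizers is
\[
\sum_{s\notin\{1,2\}}\binom ns^2(n-s)!=n!\,e^{(2+o(1))\sqrt n},
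\]
and $n!$ of them are global. Each spurious one has a neighborhood from which BCD-SubG converges to it linearly.
\end{corollary}

\begin{proof}
The summand counts the partial permutation matrices of corank $s$, and equals $n!\binom ns/s!$. For the upper bound, use $\sum_s n^s/(s!)^2\le e^{2\sqrt n}$. For the lower bound, apply Stirling's formula at $s=\lfloor\sqrt n\rfloor$.

Around a spurious minimizer, choose a closed ball of positive feasible matrices on which $f$ is strongly convex. Start in the ball, at a value below the minimum of $f$ on its boundary. By Lemma~\ref{lem:component}, the iterates remain in the ball. By \cite[Cor.~3.5]{CDLH}, BCD-SubG iterates whose entries are bounded away from zero converge to a stationary point, and do so linearly if its \L{}ojasiewicz exponent is $1/2$. Strong convexity identifies the limit and gives this exponent.
\end{proof}

\section{A barrier for general profiles}\label{sec:barrier}

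We now allow any $G\succ0$. For an integer $s$ with $2\sqrt n\le s\le n$, define
\[
\M_s=\bigl\{A\in\Delta_n^n:\ \mu_i<\sqrt n/s\ \text{ for at least $s$ rows $i$ of }A_*^{-1}A\bigr\}.
\]
Thus $A\in\M_s$ means that $s$ sources are missing, in the sense that their coefficients are small in every estimated column. No global minimizer lies in $\M_s$.

\begin{lemma}[Barrier inequality]\label{lem:barrier}
Let $B$ be a real $n\times n$ matrix with unit column sums, and let $0<\theta\le1/2$. Suppose that $\mu_i\le\theta$ on a set $\mathcal I$ of $s\ge1$ rows and $\mu_i\ge\theta$ on the other rows. Then
\[
\frac12\le\frac1\theta\sqrt{\frac{nF_I(B)}{s}}+\bigl(sF_I(B)\bigr)^{1/4}.
\]
\end{lemma}

\begin{proof}
Choose $s$ columns that contain no peak of a row outside $\mathcal I$. Their entries sum to $s$. The peaks among them contribute at most $s\theta\le s/2$, and the other entries of row $i$ contribute at most $\sqrt{s\sigma_i}$. Hence $\sqrt s/2\le\sum_i\sqrt{\sigma_i}$.

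By \eqref{eq:phi}, we have $\varphi(\beta_i)\ge\theta^2\sigma_i$ outside $\mathcal I$, and $\varphi(\beta_i)\ge\sigma_i^2$ for all $i$. H\"older's inequality gives
\[
\sum_{i\notin\mathcal I}\sqrt{\sigma_i}\le\frac{\sqrt{nF_I(B)}}{\theta},
\qquad
\sum_{i\in\mathcal I}\sqrt{\sigma_i}\le s^{3/4}F_I(B)^{1/4}.\qedhere
\]
\end{proof}

The next theorem uses this inequality to disconnect sublevel sets, in the spirit of overlap gap arguments \cite{Gamarnik}.

\begin{theorem}[Missing sources stay missing]\label{thm:barrier}
Suppose that $A_0\in\M_s$ and $f(A_0)\le\gamma/(81s)$. Then the component of $\{f\le f(A_0)\}$ containing $A_0$ lies in $\M_s$ and contains a spurious local minimizer. Every column-wise descent sequence from $A_0$ remains in $\M_s$, together with its accumulation points.
\end{theorem}

\begin{proof}
The $s$-th smallest of the numbers $\mu_i$ is continuous in $A$ and is below $\theta=\sqrt n/s$ at $A_0$. If it equals $\theta$ at some point, Lemma~\ref{lem:barrier} gives $1/2\le y^2+y$ for $y=(sF_I)^{1/4}$. Then $y>1/3$, and $f>\gamma/(81s)$ at that point. Hence the component lies in $\M_s$.

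The sublevel set is compact and semialgebraic, so it has finitely many components. A minimizer of $f$ on one component is therefore a local minimizer on $\Delta_n^n$. The last claim follows from Lemma~\ref{lem:component}.
\end{proof}

\begin{remark}
The order $1/s$ is optimal. Let $G=I$, and let $B^{[t]}$ be block diagonal with blocks $I_{n-t}$ and $\one\one^\T/t$. To pass from $B^{[t]}$ to $B^{[t-1]}$, first move the last $t-1$ columns linearly to their targets, and then move the remaining column. The objective is $O(1/t)$ along this path. Concatenating the paths for $t=n,\ldots,s$ leads from $\one\one^\T/n$ out of $\M_s$ at height $O(1/s)$.
\end{remark}

Part (ii) of the next result concerns the initial points of \cite[Sec.~6.4]{CDLH}, where $\rho=0.2$ and $\alpha=0.15$. The norm $\|\cdot\|_\infty$ is the largest absolute row sum.

\begin{corollary}[Well-conditioned profiles]\label{cor:init}
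\leavevmode
\begin{itemize}
\item[(i)] If $s=\lfloor n/(81\kappa)\rfloor\ge2\sqrt n$, then $\M_s$ contains a spurious local minimizer, whatever $A_*$ is.
\item[(ii)] Let $A_0=(1-\rho)\one\one^\T/n+\rho A_{\mathrm{rand}}$, where $\rho\in[0,1]$ and the columns of $A_{\mathrm{rand}}$ are independent with law $\operatorname{Dirichlet}(\alpha\one)$. Put $\Gamma=(1+1/\alpha)\|A_*^{-1}\|_\infty^2$, and let $2\sqrt n\le s\le n/2$. With probability at least $1-82\kappa\Gamma^2s/n$, every column-wise descent sequence from $A_0$ remains in $\M_s$, together with its accumulation points.
\end{itemize}
\end{corollary}

For bounded $\kappa$ and $\Gamma$, BCD-SubG therefore reaches a true solution with probability $O(n^{-1/2})$. For large $n$, it misses a fixed fraction of the sources with probability at least $0.99$.

The barrier also applies to actual cumulants, where the profiles are determined by the mixing matrix.

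\begin{corollary}[Cumulants of a random mixture]\label{cor:cumulant}
Let $A_*$ be obtained by normalizing the columns of an $n\times n$ matrix with independent $\operatorname{Unif}[0,1]$ entries. Let the sources be independent, with fourth cumulants whose moduli lie in a fixed compact subset of $(0,\infty)$. Use in \eqref{eq:model} all $n^2$ slices of the exact fourth-order cumulant tensor of the mixture. With probability tending to one as $n\to\infty$, there is a spurious local minimizer in $\M_s$ for $s=\lfloor n/\log^6n\rfloor$.
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:corollaries}.

\section{Global minimizers under noise}\label{sec:noise}

With noise, even a global solver does not avoid collapse. Let $Z^{(1)},\ldots,Z^{(L)}$ have independent standard Gaussian entries. In \eqref{eq:data}, replace $(D^{(\ell)})^{-1}$ by
\begin{equation}\label{eq:noise}
(D^{(\ell)})^{-1}+\frac{\nu}{2}\bigl(Z^{(\ell)}+Z^{(\ell)\T}\bigr),
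\qquad \nu^2=\frac{\eta^2\tr G}{Ln^2}.
\end{equation}
Here $G$ still denotes the noiseless Gram matrix. Since $\tr G=\sum_\ell\|(D^{(\ell)})^{-1}\|^2$, the parameter $\eta>0$ is the relative root-mean-square noise level, up to a factor of at most $\sqrt2$.

\begin{theorem}[Noise threshold]\label{thm:noise}
There are absolute constants $c,C>0$ such that, if $L\ge Cn$, the following holds with probability at least $1-Ce^{-cL}$. For every $\eta>0$ and every global minimizer $\widehat A$ of the noisy model:
\begin{itemize}
\item[(i)] at most $C(1+\sqrt\kappa/\eta)$ columns of $A_*^{-1}\widehat A$ contain an entry of modulus at least $1/2$;
\item[(ii)] if $\sqrt\kappa\,n\eta\le c$, the columns of $\widehat A$ can be ordered so that each is within $\ell_1$-distance $C\sqrt\kappa\,n\eta$ of the corresponding column of $A_*$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:noise}. For bounded $\kappa$, all columns are recovered if $n\eta\to0$, and only a vanishing fraction are recovered if $n\eta\to\infty$. At a fixed noise level, the number of recovered columns is bounded independently of $n$.

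\section{Conclusions}\label{sec:conclusion}

The simplex constraint removes the scaling degeneracy of the indirect-fit model, but it allows groups of columns to merge stably. A polynomial with no spurious local minimizers on spheres has, on simplices of large dimension, one for each partial permutation of corank at least three. The same tendency traps descent methods for general well-conditioned profiles and limits the noise tolerance of the model to order $1/n$.

Our results require linearly independent profiles. They do not cover the experiment of \cite{CDLH} with $L=3<n=4$, and they say nothing about the direct-fit model. We have not optimized the constants in Section~\ref{sec:barrier} or computed $n_0$. It remains open whether the bijection in Theorem~\ref{thm:classification} holds for all $n\ge4$ when $G=I$.

\appendix

\section{Proof of the classification theorem}\label{app:classification}

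We fix $\kappa$ and let $n\to\infty$. All asymptotic estimates are uniform in the weights, the matrices and the indices. It suffices to verify such an estimate along an arbitrary sequence of instances, and we may pass to subsequences when doing so.

In the first three lemmas, $B$ is a second-order point. By \eqref{eq:KKT}, an entry that is not a peak satisfies $b_{iq}^3\le\lambda_q$, and hence
\begin{equation}\label{eq:nonpeak}
b_{iq}=O(n^{-1/3}).
\end{equation}
Let $\bar H_i=\Diag((r_i-b_{ip}^2)_p)$ be the diagonal part of $H_i$, and define
\[
\|V\|_B^2=\sum_ig_iv_i^\T\bar H_iv_i=\sum_{i,p}\frac{\lambda_pV_{ip}^2}{b_{ip}}.
\]
The inequality $2|b_{ip}b_{iq}V_{ip}V_{iq}|\le b_{iq}^2V_{ip}^2+b_{ip}^2V_{iq}^2$ gives $|Q(V)|\le3\|V\|_B^2$. The bilinear form of $Q$ therefore has norm at most $3$ with respect to $\|\cdot\|_B$.

Call row $i$ \emph{sharp} if $\mu_i\ge n^{-1/6}$, and \emph{flat} otherwise.

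\begin{lemma}[Sharp and flat rows]\label{lem:dichotomy}
For large $n$, a sharp row satisfies $\mu_i\ge2/3$, $\sigma_i=O(1/n)$ and $H_i\not\succeq0$. A flat row satisfies $H_i\succeq-o(1)\bar H_i$ and $\mu_i^2\le(1/2+o(1))r_i$.
\end{lemma}

\begin{proof}
Let $x=b_{ip}$ be the peak. For every $v\in\R^n$, the matrix $e_iv^\T-B\Diag(v)$ has zero column sums, so $Q$ is nonnegative on it. Column by column, we have
\begin{equation}\label{eq:correction}
\|v_qb_qe_q^\T\|_B^2=\lambda_qv_q^2=b_{iq}\,\|v_qe_ie_q^\T\|_B^2 .
\end{equation}
Define $u$ by $u_p=x$ and $u_q=-b_{iq}/2$ for $q\ne p$. Direct calculation gives
\begin{equation}\label{eq:test}
(H_iu)_p=0,\qquad u^\T H_iu\le\tfrac34\sigma_i(\sigma_i-x^2),\qquad u^\T\bar H_iu\le\tfrac54r_i\sigma_i .
\end{equation}

In a flat row, \eqref{eq:correction} gives $\|B\Diag(v)\|_B=o(1)\|e_iv^\T\|_B$. Hence $Q(e_iv^\T)\ge-o(1)\|e_iv^\T\|_B^2$, which says that $H_i\succeq-o(1)\bar H_i$. Taking $v=u$ yields $\sigma_i-x^2\ge-o(r_i)$, as required.

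In a sharp row, $\sigma_i=\lambda_p/(g_ix)=o(x^2)$. Put $V'=e_iu^\T-xb_pe_p^\T$. The cross term in $Q(V')$ vanishes by \eqref{eq:test}, so
\[
Q(V')=g_iu^\T H_iu+x^2\lambda_p\le g_i\sigma_ix^2\bigl(x-\tfrac34+o(1)\bigr).
\]
We have $\|V'\|_B^2=O(\sigma_ix^2)$. By \eqref{eq:nonpeak} and \eqref{eq:correction}, the difference between $V'$ and $e_iu^\T-B\Diag(u)$ has squared norm $o(\sigma_ix^2)$. Thus $Q(V')\ge-o(\sigma_ix^2)$, and $x\ge3/4-o(1)$. It follows that $\sigma_i=O(1/n)$ and $u^\T H_iu<0$.
\end{proof}

Since $B$ is column-stochastic, the peaks of the sharp rows lie in distinct columns. Permute the columns so that these peaks are $x_p=b_{pp}$ for $p$ in a set $K$. Let $S$ be the complement of $K$, and put $s=|S|$. Lemmas~\ref{lem:convexrow} and~\ref{lem:dichotomy} give $s\ge1$. Choose $m\in S$ maximizing $\lambda_m$, and set
\[
\lambda=\lambda_m,\qquad \Lambda_K=\sum_{p\in K}\lambda_p^2,\qquad \Lambda_S=\sum_{q\in S}\lambda_q^2,\qquad \rho_i=\sum_{p\in K}b_{ip}^2 .
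\]
Every entry other than the $x_p$ satisfies $r_i-b_{iq}^2\ge r_i/3$. For these entries, \eqref{eq:KKT} gives
\begin{equation}\label{eq:compare}
\frac{\lambda_q}{g_ir_i}\le b_{iq}\le\frac{3\lambda_q}{g_ir_i}.
\end{equation}
In particular,
\begin{equation}\label{eq:mass}
\rho_i\le\frac{9\Lambda_K}{\Lambda_S}\sum_{q\in S}b_{iq}^2\qquad(i\in S).
\end{equation}

\begin{lemma}[Multiplier estimates]\label{lem:multipliers}
For large $n$, we have $\Lambda_K\le2\Lambda_S$, $\lambda_p=O(s\lambda^2)$ for $p\in K$, and $\Lambda_K=O(s^2\lambda^3)$.
\end{lemma}

\begin{proof}
Assume $K\ne\emptyset$. For $p\in K$ and $q\ne p$, \eqref{eq:KKT} gives $b_{pq}\le\lambda_q/(g_px_p^2)$. Hence
\begin{equation}\label{eq:lambdap}
\lambda_p=g_px_p\sigma_p\le\frac{\Lambda_K+\Lambda_S}{g_px_p^3}.
\end{equation}
Let $j$ maximize $\lambda_j$ over $K$. For $p\in K\setminus\{j\}$, we have $b_{pj}\ge(1-o(1))\lambda_j/(g_px_p^2)$, and these entries sum to at most $1/3$. Since $x_p\ge2/3$ and $\lambda_j=O(1/n)$,
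\[
\lambda_j\sum_{p\in K}\frac1{g_px_p^3}\le\frac12+o(1)\le\frac23 .
\]
Therefore $\Lambda_K\le\lambda_j\sum_{p\in K}\lambda_p\le\frac23(\Lambda_K+\Lambda_S)$, which is the first claim. The second follows from \eqref{eq:lambdap}. The third follows by summing squares and using $n\lambda\le\kappa$.
\end{proof}

\begin{lemma}[Exact collapse]\label{lem:collapse}
For large $n$, the columns indexed by $S$ are identical, and $s\ge3$.
\end{lemma}

\begin{proof}
Suppose that these columns are not identical along a sequence of instances with $n\to\infty$. We derive a contradiction in three steps.

\emph{Step 1: reduction to $s=3$.}
Among the $p\in S$ with $b_p\ne b_m$, choose one with the smallest $\lambda_p$. Then $\lambda_p\le\lambda_q\le\lambda_m$ for all $q\in S$. The two columns have the same sum, so $b_{ip}>b_{im}$ in some row $i$. By \eqref{eq:KKT},
\[
0\le\lambda_m-\lambda_p=g_i(b_{im}-b_{ip})\bigl(r_i-b_{ip}^2-b_{ip}b_{im}-b_{im}^2\bigr),
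\]
so the last factor is nonpositive. This is impossible in a sharp row, so row $i$ is flat.

Along a subsequence, $(b_{ip},b_{im})/\sqrt{r_i}\to(x,y)$. Put $z=1-x^2-y^2$ and $\pi=xy$. Then
\[
x^2\le\tfrac12,\qquad 0\le z\le\pi\le\tfrac12(1-z).
\]
In particular, $\pi>0$ and $z\le1/3$. Apply $H_i\succeq-o(1)\bar H_i$ to vectors with fixed entries $v_p,v_m$ and with $v_q=t\,b_{iq}/\sqrt{r_i}$ for the other $q$. In the limit, we obtain
\[
(1-3x^2)v_p^2+(1-3y^2)v_m^2+zt^2+2(xv_p+yv_m+zt)^2\ge0 .
\]
Minimizing over $t$ shows that
\[
\begin{pmatrix}1-3x^2&0\\0&1-3y^2\end{pmatrix}
+\frac{2}{1+2z}\begin{pmatrix}x^2&xy\\xy&y^2\end{pmatrix}\succeq0 .
\]
The determinant of this matrix is $3/(1+2z)$ times
\[
2z^2-z+\pi^2(6z-1).
\]
This expression is negative if $z\le1/6$. If $z>1/6$, the bound $\pi\le(1-z)/2$ shows that it is at most $(3z-1)(2z^2-z+1)/4$. Hence $z=1/3$, and so $x^2=y^2=1/3$.

With $t_q=b_{iq}^2/r_i$, we have $\lambda_q^2=g_i^2r_i^3\,t_q(1-t_q)^2$. Since $\lambda_p\le\lambda_q\le\lambda_m$, it follows that $t_q(1-t_q)^2\to4/27$ uniformly for $q\in S$. This is the maximum of $t(1-t)^2$ on $[0,1]$, attained only at $1/3$. Thus $t_q\to1/3$ uniformly on $S$, and $s\le3$. Lemma~\ref{lem:multipliers} now gives $\Lambda_K=o(\lambda^2)$. By \eqref{eq:mass}, $\rho_j=o(r_j)$ in every flat row. Hence $\sum_{q\in S}t_q\to1$, and $s=3$.

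\emph{Step 2: the three columns are close.}
For every row $j$, write its three entries in $S$ as $w_j\one+d_j$ with $d_j\perp\one$. We claim that
\begin{equation}\label{eq:close}
\|d_j\|^2=o(\rho_j)\qquad\text{for all }j.
\end{equation}
In a sharp row, this follows from $\rho_j\ge4/9$ and $\|d_j\|^2\le\sigma_j$.

In a flat row, let $(y_1,y_2,y_3)$ be a limit of the three entries divided by $\sqrt{r_j}$. Then $\sum_qy_q^2=1$ and $y_q^2\le1/2$. The three multipliers are asymptotically equal, so $y_q-y_q^3$ has the same positive value for all $q$. If $y_1\ne y_2$, then $y_1^2+y_1y_2+y_2^2=1$, so $y_3=\sqrt{y_1y_2}$. The strictly concave function $y-y^3$ would take one value at three distinct points of $[0,1]$, which is impossible. By symmetry, $y_1=y_2=y_3$.

Put $w=\lambda^{1/3}$ and $\rho=\Lambda_K/w^4$, which is positive because $n>3$. By \eqref{eq:KKT} and \eqref{eq:compare}, the three flat rows satisfy
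\[
w_j\asymp w,\qquad \|d_j\|=o(w),\qquad \rho_j\asymp\rho=o(w^2).
\]
Let $\psi_j$ be the function \eqref{eq:three} for row $j$. In a suitable isometric complex coordinate $\zeta$ on the plane $\one^\perp$, we have $\sum_qd_q^3=\operatorname{Re}(\zeta^3)/\sqrt6$. The gradient of this cubic has norm $3\|d\|^2/\sqrt6$, and its Hessian has eigenvalues $\pm\sqrt6\|d\|$.

By Lemma~\ref{lem:convexrow}, some row $k$ has $H_k\succeq0$, and this row is flat. Therefore
\[
0\le4\rho_k-4\sqrt6\,w_k\|d_k\|+6\|d_k\|^2 .
\]
This gives $\|d_k\|=O(\rho/w)$ and $\|\nabla\psi_k(d_k)\|=O(\rho^2/w)$. By \eqref{eq:KKT}, the vector $g_j\nabla\psi_j(d_j)$ does not depend on $j$. Thus every flat row satisfies
\[
(2\sqrt6-o(1))\,w_j\|d_j\|^2-4\rho_j\|d_j\|\le\|\nabla\psi_j(d_j)\|=O(\rho^2/w).
\]
Hence $\|d_j\|=O(\rho/w)$, and \eqref{eq:close} follows from $\rho=o(w^2)$.

\emph{Step 3: a direction of negative curvature.}
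The three columns have equal sums, so $\sum_jd_j=0$. Replacing every $d_j$ by $\tau d_j$ therefore preserves the column sums. By \eqref{eq:three}, the objective becomes $h(\tau)=h_0+h_2\tau^2+h_3\tau^3+h_4\tau^4$, where
\[
h_2=2\sum_jg_j\rho_j\|d_j\|^2,\qquad h_4=\tfrac12\sum_jg_j\|d_j\|^4 .
\]
Stationarity gives $h'(1)=0$, and hence
\[
h''(1)=4h_4-2h_2=\sum_jg_j\|d_j\|^2\bigl(2\|d_j\|^2-4\rho_j\bigr).
\]
Some $d_j$ is nonzero, so this is negative by \eqref{eq:close}. This contradiction proves that the columns in $S$ are identical.

Finally, suppose that $s\le2$. By Lemma~\ref{lem:multipliers} and \eqref{eq:mass}, a flat row satisfies $b_{iq}^2/r_i\to1/s$ for $q\in S$. For $s=1$, this contradicts the bound on $\mu_i$ in Lemma~\ref{lem:dichotomy}. For $S=\{p,q\}$, the vector $v=e_p-e_q$ gives $v^\T H_iv=(-1+o(1))r_i$, contradicting $H_i\succeq-o(1)\bar H_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classification}]
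The zeros of $F$ are the permutation matrices. It remains to treat the spurious minimizers. Since $F$ is invariant under column permutations, fix a partition into $K$ and $S$ with $s\ge3$, and fix $m\in S$. We show that there is exactly one second-order point whose sharp peaks are $x_p=b_{pp}$, $p\in K$, and that it satisfies (i)--(iii). By the preceding lemmas, this proves the theorem.

\emph{The equations.}
Consider a positive matrix whose columns in $S$ are identical, and write $x_p=b_{pp}$ for $p\in K$. For $q\in K\cup\{m\}$, set
\[
M_{iq}=\begin{cases}
x_i^2,& i\in K,\ q\ne i,\\
s\,b_{im}^2,& q\in K,\ i\in S\cup\{q\},\\
(s-1)\,b_{im}^2,& q=m,\ i\in S.
\end{cases}
\]
Define the \emph{errors} of the matrix by
\[
r_i-b_{iq}^2=(1+\varepsilon_{iq})M_{iq},\qquad
\sum_ib_{ip}=(1+\varepsilon_p)x_p\quad(p\in K).
\]
Each error is a nonnegative linear combination of first or second powers of ratios of two entries. The coefficients depend only on $K$ and $S$. Feasibility and stationarity become
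\begin{equation}\label{eq:system}
\lambda_q=g_ib_{iq}M_{iq}(1+\varepsilon_{iq}),\qquad
x_p(1+\varepsilon_p)=1,\qquad \sum_ib_{im}=1 .
\end{equation}
Suppose that $\sum_ib_{im}=1$ and that, for $p\in K$ and $i\ne p$,
\begin{equation}\label{eq:size}
\lambda=O\Bigl(\frac1{n+s^2}\Bigr),\qquad x_p\asymp1,\qquad
b_{pm}=O(\lambda),\qquad b_{ip}=O(s\lambda)\,b_{im}.
\end{equation}
Then $s\lambda=O(n^{-1/2})$. Since $n\lambda=O(1)$, we also have $\sum_{p\in K\setminus\{i\}}b_{ip}^2=O(s\lambda)\,s\,b_{im}^2$. It follows that every error is $O(n^{-1/2})$.

\emph{Existence.}
Regard the errors in \eqref{eq:system} as free parameters in $[0,1]$. They determine $x_p\in[1/2,1]$. The equations with $q=m$ then give $b_{im}$ as an increasing function of $\lambda=\lambda_m$, with
\[
b_{im}\asymp\lambda\quad(i\in K),\qquad b_{im}\asymp(\lambda/s)^{1/3}\quad(i\in S).
\]
The condition $\sum_ib_{im}=1$ determines $\lambda$ uniquely and continuously, and gives $\lambda\asymp1/(n+s^2)$. The equation with $i=q=p\in K$ gives $\lambda_p\asymp s\lambda^2$. The remaining equations give $b_{ip}\asymp s\lambda\,b_{im}$.

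The resulting matrix satisfies \eqref{eq:size}, so its actual errors lie in $[0,1]$ for large $n$. We have defined a continuous map of a cube into itself. By Brouwer's theorem it has a fixed point, which yields a positive stationary point $B$. This point satisfies (ii). It also satisfies (iii), because $x_p=1-O(n^{-1/2})$, all other entries are $O(n^{-1/3})$, and $F(B)=s\lambda+O(ns\lambda^2)\asymp s\lambda$.

\emph{Nondegeneracy.}
Let $p\in K$, and let $v'$ be the vector $v$ with its $p$-th entry removed. Since $\sigma_p=o(r_p)$,
\[
v^\T H_pv\ge(r_p-3\sigma_p)\|v'\|^2-4x_p\sqrt{\sigma_p}\,|v_p|\,\|v'\|
\ge\tfrac12r_p\|v'\|^2-16\sigma_pv_p^2 .
\]
For $i\in S$, we use $v^\T H_iv\ge\sum_q(r_i-3b_{iq}^2)v_q^2$. The coefficient is at least $r_i/2$ for $q\in K$. For $q\in S$, it equals $(s-3)b_{im}^2+\rho_i$, which is positive because $s\ge3$ and $n>3$. Hence there are $c_i>0$ such that
\[
Q(V)\ge\sum_{p\in K}\Bigl(\frac12\sum_{i\ne p}g_ir_iV_{ip}^2-\frac{16\lambda_p}{x_p}V_{pp}^2\Bigr)
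+\sum_{q\in S}\sum_ic_iV_{iq}^2 .
\]
If $V$ has zero column sums, the Cauchy--Schwarz inequality and \eqref{eq:KKT} give
\[
\lambda_pV_{pp}^2\le(1-x_p)\sum_{i\ne p}\frac{\lambda_pV_{ip}^2}{b_{ip}}
\le o(1)\sum_{i\ne p}g_ir_iV_{ip}^2 .
\]
Thus $Q(V)>0$ for every nonzero such $V$, which proves (i).

\emph{Uniqueness.}
We first check that every second-order point with the given sharp peaks satisfies \eqref{eq:size}. Some flat row has $b_{im}\le1/s$. In that row, \eqref{eq:mass} and Lemma~\ref{lem:multipliers} give $r_i\le19sb_{im}^2$, so $\lambda=O(s^{-2})$. Also $\lambda\le\kappa/n$. The other estimates follow from \eqref{eq:compare} and $\lambda_p=O(s\lambda^2)$.

Let $B,B'$ be two such points, and put
\[
\delta_{iq}=\log(b_{iq}/b'_{iq}),\qquad \ell_q=\log(\lambda_q/\lambda'_q),\qquad \delta=\max_{i,q}|\delta_{iq}|.
\]
Between the two points, the logarithm of each term of an error changes by at most $4\delta$. Corresponding errors therefore satisfy $|\varepsilon-\varepsilon'|\le4\delta(\varepsilon+\varepsilon')=O(n^{-1/2}\delta)$. Write $\approx$ for equality up to $O(n^{-1/2}\delta)$. Taking logarithms in \eqref{eq:system}, we obtain, for $p\in K$, $q\ne p$ and $i\in S$,
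\[
\delta_{pp}\approx0,\qquad \delta_{pq}\approx\ell_q,\qquad 3\delta_{im}\approx\ell_m,\qquad
\ell_p\approx2\delta_{pm},\qquad \delta_{ip}\approx\ell_p-2\delta_{im}.
\]
Column $m$ sums to one in both matrices, so $\delta_{1m},\ldots,\delta_{nm}$ are neither all positive nor all negative. This forces $\ell_m\approx0$, and then every $\delta_{iq}\approx0$. Thus $\delta=O(n^{-1/2}\delta)$, and $B=B'$ for large $n$.
\end{proof}

\section{Proofs of the barrier corollaries}\label{app:corollaries}

In each case we verify the hypotheses of Theorem~\ref{thm:barrier}. We write $B_0=A_*^{-1}A_0$.

\begin{proof}[Proof of Corollary~\ref{cor:init}]
For (i), take $B_0=\one\one^\T/n$. Then $A_0\in\M_s$ and $f(A_0)\le\kappa\gamma/n\le\gamma/(81s)$.

For (ii), the columns of $A_0$ are independent, with mean $\one/n$ and covariance at most $I/(\alpha n^2)$. Each entry of $B_0$ therefore has second moment at most $\Gamma/n^2$. Hence
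\[
\E F_I(B_0)\le\Gamma^2/n,\qquad \E\|B_0\|^2\le\Gamma .
\]
By Markov's inequality, $f(A_0)>\gamma/(81s)$ has probability at most $81\kappa\Gamma^2s/n$. If $A_0\notin\M_s$, then at least $n/2$ rows have $\mu_i\ge\sqrt n/s$, so $\|B_0\|^2\ge n^2/(2s^2)$. This has probability at most $2\Gamma s^2/n^2\le\Gamma s/n$. Since $A_*^{-1}$ has eigenvalue $1$, we have $\Gamma\ge1$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cumulant}]
Let $U$ be the uniform matrix, $u_i$ its column sums, and $c_i$ the source cumulants. The slice indexed by $(j,k)$ has $D^{(j,k)}_{ii}=c_iU_{ji}U_{ki}/u_i^2$. Thus
\[
G=\Omega R^\T R\,\Omega,\qquad \Omega=\Diag(u_i^2/c_i),\qquad R_{(j,k),i}=\frac1{U_{ji}U_{ki}} .
\]
Almost surely, $A_*$ and all slices are nonsingular. Each event asserted below has probability tending to one. By Hoeffding's inequality, $|\Omega_{ii}|\asymp n^2$ for all $i$.

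\emph{A lower bound on $\gamma$.}
Put $\tau=2(\log n)/n$. A given column of $U$ has fewer than ten entries below $\tau$ with probability $O(n^{-2}\log^9n)$. So in every column $i$ we can choose five disjoint pairs of such entries, using only that column.

The reciprocal $X$ of a product of two independent uniform variables has density $t^{-2}\log t$ on $[1,\infty)$. Truncate $X$ at $n^{5/4}$ and apply Markov's inequality. This shows that a sum of $n-1$ copies of $X^2$ exceeds $n^{5/2}$ with probability $O(n^{-1/4}\log n)$. Given column $i$, the five pairs involve independent entries of the other columns. By a union bound, every $i$ has a pair $(j_i,k_i)$ with
\[
R_{(j_i,k_i),i}\ge\tau^{-2},\qquad \sum_{i'\ne i}R_{(j_i,k_i),i'}^2\le n^{5/2}.
\]
These $n$ rows of $R$ form a square matrix whose diagonal entries are at least $\tau^{-2}$. Its off-diagonal part has Frobenius norm at most $n^{7/4}=o(\tau^{-2})$. Its smallest singular value is therefore at least $\tau^{-2}/2$, and in particular the selected rows are distinct. The same bound holds for $R$. Thus $\gamma\ge cn^8/\log^4n$ for a constant $c>0$.

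\emph{An initial point.}
Let $\mathcal T$ be the set of columns of $U$ whose entries are all at least $1/n$. Since $(1-1/n)^n\to1/e$, we have $|\mathcal T|\ge n/4$. Put $Y_{ji}=1/U_{ji}$ if $U_{ji}\ge1/n$, and $Y_{ji}=0$ otherwise. Then $\E Y_{ji}=\log n$, $\E Y_{ji}^2\le n$ and $\E Y_{ji}^4\le n^3$. Therefore $\E(\sum_jY_{ji}Y_{ji'})^2$ is $O(n^3)$ for $i\ne i'$ and $O(n^4)$ for $i=i'$. By Markov's inequality,
\[
\sum_{i,i'\in\mathcal T}(R^\T R)_{ii'}\le\sum_{i,i'}\Bigl(\sum_jY_{ji}Y_{ji'}\Bigr)^2\le n^5\log n .
\]
Let every column of $B_0$ be the uniform probability vector on $\mathcal T$. Then $A_0\in\M_s$, and
\[
f(A_0)\le\frac{n^2}{|\mathcal T|^4}\sum_{i,i'\in\mathcal T}|G_{ii'}|=O(n^7\log n).
\]
For large $n$, this is less than $\gamma/(81s)$, which is at least $cn^7(\log n)^2/81$.
\end{proof}

\section{Proof of the noise threshold}\label{app:noise}

We use the restricted isometry theorem of Cand\`es and Plan \cite[Thm.~2.3]{CP} in the following form. There are absolute constants $c,C>0$ such that, for $L'\ge Cn$ independent standard Gaussian $n\times n$ matrices $Z^{(\ell)}$, with probability at least $1-Ce^{-cL'}$,
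\begin{equation}\label{eq:RIP}
\tfrac12L'\|X\|^2\le\sum_{\ell}\langle Z^{(\ell)},X\rangle^2\le\tfrac32L'\|X\|^2
\qquad\text{whenever }\operatorname{rank}X\le2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
All implied constants in this proof are absolute. Scale the data so that $\gamma=1$. Then $\eta^2/n\le\nu^2L\le\kappa\eta^2/n$. Let $\widetilde F$ be the noisy objective in source coordinates, and put
\[
N(B)=\sum_{p\ne q}\|b_p\|^2\|b_q\|^2 .
\]
An orthogonal change of the index $\ell$ in \eqref{eq:noise} preserves $\widetilde F$, $G$ and the law of the noise. The profiles span an $n$-dimensional subspace of $\R^L$, so we may assume that the last $L-n$ matrices are pure noise.

Apply \eqref{eq:RIP} to all $L$ noise matrices, and also to the last $L-n\ge L/2$. Take $X=(b_pb_q^\T+b_qb_p^\T)/2$, whose squared norm lies between $\frac12\|b_p\|^2\|b_q\|^2$ and $\|b_p\|^2\|b_q\|^2$. Summing over $p\ne q$ and using the triangle inequality, we obtain, for all $B$,
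\[
\widetilde F(B)\ge\tfrac18\nu^2LN(B),\qquad
\Bigl|\sqrt{\widetilde F(B)}-\sqrt{F_G(B)}\Bigr|^2\le\tfrac32\nu^2LN(B).
\]
Consequently $\widetilde F\asymp F_G+\nu^2LN$. Let $\widehat B=A_*^{-1}\widehat A$.

For (i), compare $\widehat B$ with $\one\one^\T/n$, at which $F_G\le\kappa/n$ and $N\le1$. This gives $N(\widehat B)=O(1+\kappa/\eta^2)$. If $k$ columns contain an entry of modulus at least $1/2$, then $k(k-1)\le16N(\widehat B)$, and (i) follows.

For (ii), compare $\widehat B$ with $I$, at which $F_G=0$ and $N\le n^2$. This gives
\[
\xi:=\sqrt{nF_I(\widehat B)}=O(\sqrt\kappa\,n\eta).
\]
Choose $c$ so that $\xi\le1/16$. Suppose that some row of $\widehat B$ has $\mu_i\le1/2$. Applying Lemma~\ref{lem:barrier} to the set of all such rows, with $\theta=1/2$, gives $1/2\le2\xi+\sqrt\xi\le3/8$, a contradiction. Hence all $\mu_i>1/2$, and \eqref{eq:phi} gives $\sum_i\sigma_i\le4F_I(\widehat B)$.

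In each column, the entries that are not peaks therefore have total modulus at most $\sum_i\sqrt{\sigma_i}\le2\xi<1$. Since the column sums to one, it contains a peak. There are $n$ peaks, so each column contains exactly one, and that peak is within $2\xi$ of $1$. The columns of $\widehat B$ are thus within $\ell_1$-distance $4\xi$ of distinct unit vectors. Multiplication by the column-stochastic matrix $A_*$ does not increase $\ell_1$-distances, which proves (ii).
\end{proof}

\end{document}
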